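# Phantom Avalanches in Thresholding Greedy Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold of Thresholding Greedy Pursuit (TGP) is tuned so that pure noise produces no detections. We ask what happens when it is lowered to admit a few phantom detections. For $N\times K$ matrices of polynomially small coherence $\mu$, the number that can safely be admitted is of order $1/(\mu\log K)$. Below this level, later iterations add a negligible number of phantoms on every such matrix. Above it, there are matrices on which the phantoms multiply until TGP has selected $N$ columns and fits the noise exactly. For equicorrelated matrices we find the exact transition point. We also exhibit matrices of vanishing coherence on which a single phantom starts such an avalanche. With the same parameter, Square-Root LASSO fits a vanishing fraction of the noise.

## 1 Introduction

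This section poses the question, states our answers, and compares them with earlier work.

### 1.1 Tolerating a Few Phantoms

Consider measurements
$$\mathcal A x+e=b,$$
where $\mathcal A$ is an $N\times K$ matrix, $x$ is sparse, and $e$ is noise of unknown strength. Le and Novikov [LN21] proposed TGP for finding the support of $x$. At each iteration it accepts all columns whose correlation with the normalized residual exceeds a threshold $\tau$.

The threshold is tuned on pure noise. For $K=N^\gamma$, their No Phantom Signal theorem says that the input $b=e$ gives an empty output with high probability if $N\tau^2\ge(2+\varepsilon)\log K$. This holds for every matrix with unit columns. Their experiments use the smallest $\tau$ that passes this test in repeated trials.

A lower threshold would detect weaker signals, and a few false detections may be an acceptable price. Their expected number in the first iteration depends only on $N$, $K$ and $\tau$. However, each phantom changes the residual, and the new residual can admit other phantoms. This leads to our question:

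*If the first iteration is allowed a few phantoms, how many does TGP end with?*

Section 1 gives the answer. Section 2 explains the mechanism and compares TGP with two related methods. Section 3 contains the proofs and the remaining questions.

### 1.2 Notations

Matrices are real, with unit columns $a_1,\dots,a_K$. We take $K=\lfloor N^\gamma\rfloor$ with $\gamma>1$ fixed, and let $N\to\infty$. The coherence of $\mathcal A$ is $\max_{i\ne j}|\langle a_i,a_j\rangle|$. Throughout, $b=e$, and $e/\|e\|_2$ is uniform on the sphere and independent of $\mathcal A$.

We write $\varphi$ and $Q$ for the standard normal density and upper tail. "With high probability" means with probability tending to one, and $O_P,o_P$ denote bounds in probability. Positive constants $c,C$ may change from line to line. They never depend on $N$ or on the iteration number.

For a threshold $\tau$ and a coherence level $\mu$, set
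$$t=\tau\sqrt N,\qquad \lambda=2KQ(t),\qquad g=\mu\lambda t^2. \tag{1}$$
Asymptotically, $\lambda$ is the expected number of phantoms in the first iteration. We call $g$ the *gain*.

### 1.3 Thresholding Greedy Pursuit Algorithm

Start from $\Omega^0=\emptyset$ and $b^0=b$, and repeat two steps.

- **Thresholding:** $\Omega^{n+1}=\Omega^n\cup\{j:|\langle a_j,b^n\rangle|>\tau\|b^n\|_2\}$.
- **Projection:** $b^{n+1}$ is the projection of $b$ onto the orthogonal complement of $\operatorname{span}\{a_j:j\in\Omega^{n+1}\}$.

The algorithm ends when no index is added, and its output is denoted by $\Omega$. We say that it *saturates* if $|\Omega|\ge N$ and the final residual is zero. Rescaling $b$ does not change the output.

### 1.4 Main Theorems

At small gain, the first iteration accounts for almost all phantoms, whatever the matrix.

**Theorem 1.1 (No Avalanche).** *Let $\mathcal A$ be any matrix of coherence at most $\mu$. If $\lambda\to\infty$ and $\limsup g<2$, then $|\Omega|/\lambda\to1$ in probability.*

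For the converse, fix a unit vector $u$ and let $w_1,\dots,w_K$ be independent and uniform on the unit sphere of $u^\perp$. The *equicorrelated matrix* has columns
$$a_j=\sqrt\mu\,u+\sqrt{1-\mu}\,w_j. \tag{2}$$
With high probability its coherence is at most $\mu+C\sqrt{\log N/N}$.

**Theorem 1.2 (Sharp Transition).** *Let $\mathcal A$ be given by (2), with $\mu=N^{-\alpha+o(1)}$ and $0<\alpha<1/2$. Suppose that $g\to g_0\in(0,\infty)$.*

*(a) If $g_0<8$, then $|\Omega|/\lambda\to1$ in probability.*

*(b) If $g_0>8$, then with high probability TGP saturates within $O(\log N)$ iterations.*

Thus the output jumps from $N^{\alpha+o(1)}$ columns to at least $N$. The exponent $1/2$ is the natural endpoint, because the Welch bound [Wel74] states that the squared coherence is at least $(K-N)/(N(K-1))$.

Together, the two theorems locate the worst-case critical value of $N\tau^2$ to within the additive constant $\log16$.

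**Corollary 1.3 (Critical Threshold).** *Let $\mu=N^{-\alpha}$ with $0<\alpha<1/2$, fix $s\in\mathbb R$, and let*
$$N\tau^2=2\log(\mu K)+\log\log(\mu K)+s.$$
*If $s>-\log\pi$, then $|\Omega|/\lambda\to1$ in probability for every sequence of matrices of coherence at most $\mu$. If $s<-\log(16\pi)$, there is a deterministic sequence of such matrices on which TGP saturates with high probability.*

When the coherence decays more slowly, even one phantom can be too many.

**Theorem 1.4 (All or Nothing).** *Let $\mathcal A$ be given by (2), with $\mu=(\log N)^{-1/2}$. Let $\tau$ be any threshold with $\liminf\mathbb P(\Omega=\emptyset)>0$. Then, with high probability, either $\Omega=\emptyset$ or TGP saturates within three iterations.*

For example, calibrate $\tau$ on this ensemble so that the No Phantom test is passed with probability $0.98$. Then TGP fits the noise exactly with probability $0.02+o(1)$.

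### 1.5 Overview of Related Work and Our Contributions

The no-phantom principle in [LN21] follows the analysis of the Noise Collector [MNPT20]. The selection rule of TGP is also that of stagewise orthogonal matching pursuit [DTDS12]. That work admits false alarms deliberately, but studies a fixed number of stages for isotropic random matrices.

Fletcher and Rangan [FR11] and Joseph [Jos11] use the same normalized correlation to stop orthogonal matching pursuit (OMP). Yang and de Hoog [YdH15] use it to accept one column at a time. Their support recovery theorems take thresholds high enough to exclude every false selection. For sequential methods, Su [Su17] studies when the first false selection occurs, and Kozbur [Koz15] bounds the number of selections using sparse eigenvalues.

For convex methods, parameters of order $\sqrt{\log(K/\lambda)/N}$ are well understood, and they give optimal estimation rates when $\lambda$ is comparable to the sparsity [SZ13, BLT18, Der17]. Proposition 2.1 below is an elementary statement in that spirit, included for comparison.

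The closest precedent for our mechanism is the instability of simultaneous updates on correlated columns. It is known for parallel coordinate descent [BKBG11], and for approximate message passing on matrices with nonzero mean, where sequential updates restore convergence [CKZ14]. In those algorithms the iterates fail to converge. TGP solves each least-squares problem exactly, so its residual always decreases, and the instability lies in the selected set.

Our contributions are the stability theorem for all incoherent matrices, the exact transition that shows its order is optimal, and the all-or-nothing law. We know of no earlier result that determines when the false selections of TGP sustain themselves.

## 2 Ideas of the Proofs and Comparison with Other Methods

We first describe the mechanism informally. We then state two results showing that neighboring methods are stable in the same range.

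### 2.1 An Outline of the Proofs

Scale the noise so that the scores $\langle a_j,e\rangle$ are standard normal. A phantom has a least-squares coefficient of size about $t$, so removing it moves any other score by at most about $\mu t$. A small common shift $h$ of the scores brings about $\lambda t|h|/2$ new columns over the threshold. These cause a further shift of at most $g|h|/2$. This feedback contracts when $g<2$.

For the matrix (2), all scores do move by almost the same amount. A positive shift admits columns with positive scores, and fitting them produces a negative shift. Since TGP never discards a column, the selected set remembers both the largest and the smallest shift so far. After centering, the shifts approximately obey
$$\xi_{n+1}=-\frac g2\Big(\max_{l\le n}\xi_l+\min_{l\le n}\xi_l\Big).$$
An oscillation growing by a factor $r$ per step requires $r^2=\frac g2(r-1)$. This equation has a real root exactly when $g\ge8$.

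Eventually one batch, all of one sign, contains many more than $1/\mu$ columns. Fitting it shifts every score by almost $t$, and the next iteration selects $K^{1-o(1)}$ columns. A batch of size comparable to $1/\mu$ would give only a partial shift. We use the randomness of the initial amplitude to show that the oscillation skips this scale.

### 2.2 Comparison with Square-Root LASSO and OMP

TGP is presented in [LN21] as a greedy implementation of Square-Root LASSO [BCW11],
$$\hat x\in\operatorname*{argmin}_x\ \|b-\mathcal Ax\|_2+\tau\|x\|_1 .$$

**Proposition 2.1.** *For every matrix with unit columns and $2\le t\le\log N$,*
$$\|\mathcal A\hat x\|_2^2/\|e\|_2^2=O_P(\lambda t^4/N).$$

In Theorem 1.2(b), this fraction is at most $N^{\alpha-1+o(1)}$, while the corresponding fraction for TGP equals one. The avalanche there is caused by accepting columns simultaneously, as the next result shows.

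**Proposition 2.2.** *In the setting of Theorem 1.2, with any finite $g_0$, modify TGP to accept just one of the columns above the threshold at each iteration. With high probability, it selects at most $(e^{g_0/2}+o(1))\lambda$ columns, however the choices are made.*

This covers OMP with the same stopping rule.

## 3 Proofs of Main Results

We prove Theorem 1.1 first. We then reduce TGP on the matrix (2) to a scalar recursion, from which the other theorems follow.

### 3.1 No Avalanche

*Proof of Theorem 1.1.* Take $e\sim N(0,I_N)$, and put $z_j=\langle a_j,e\rangle$ and $\sigma_j=\operatorname{sign}z_j$. Fix $\bar g<2$ with $g\le\bar g$ for large $N$. The Welch bound gives $\lambda t^2=O(\sqrt N)$. Since $\lambda\to\infty$, we get $t^2\asymp\log N$ and $\mu t^2=g/\lambda\to0$.

Any two or three distinct scores have correlations at most $\mu$. On the cube where each is at most $\sqrt{8\log K}$ in absolute value, their joint density is therefore $1+O(\mu t^2)$ times the product density. The complement of the cube has probability $O(K^{-4})$.

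For fixed $v\in\mathbb R$ define
$$J_v=\{j:|z_j|>t-v/t\},\qquad S_j(v)=\sum_{i\in J_v\setminus\{j\}}\sigma_i\langle a_i,a_j\rangle .$$
The density comparison and Chebyshev's inequality give $|J_v|=(e^v+o_P(1))\lambda$. The comparison also gives
$$\mathbb E\sum_{j\in J_4}S_j(v)^2=o(\mu^2\lambda^3). \tag{3}$$
Indeed, the diagonal terms of the squares contribute $O(\mu^2\lambda^2)$. Each remaining term involves three distinct scores and has mean zero under the product law, so its expectation is $o(\mu^2(\lambda/K)^3)$, uniformly in the indices.

For every sufficiently small $\delta\in(0,1/3)$, we can choose $\varepsilon\in(0,\delta)$ such that
$$\tfrac{\bar g}2\big(e^\delta-e^{-\varepsilon}+\varepsilon\big)<\delta. \tag{4}$$
By (3), the set
$$E=\{j\in J_4:|S_j(\delta)|+|S_j(-\varepsilon)|>\varepsilon\mu\lambda\}$$
has size $o_P(\lambda)$. We claim that, with high probability,
$$J_{-\varepsilon}\subset\Omega^n\subset J_\delta\cup E\qquad\text{for all }n\ge1. \tag{5}$$
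This holds for $n=1$ because $\tau\|e\|_2=t+o_P(1/t)$.

Let $B$ be any set with $J_{-\varepsilon}\subset B\subset J_\delta\cup E$. All estimates below are uniform in $B$. Let $G$ be its Gram matrix, $\beta=G^{-1}z_B$ its least-squares coefficients, and $r$ its residual. Both the $\ell_1$ and $\ell_2$ operator norms of $G-I$ are at most $\mu|B|=O_P(t^{-2})$. Taking expectations gives
$$\sum_{i\in J_4}\big||z_i|-t\big|=O_P(\lambda/t),\qquad \sum_{i\in J_4}z_i^2=O_P(\lambda t^2).$$
Hence $\|\beta-t\sigma_B\|_1=O_P(\lambda/t)$ and $\|r\|_2^2=N+O_P(\sqrt N)$. In particular, $\tau\|r\|_2=t+o_P(1/t)$, and uniformly in $j\notin B$,
$$\langle a_j,r\rangle=z_j-t\sum_{i\in B}\sigma_i\langle a_i,a_j\rangle+o_P(1/t). \tag{6}$$

If $j\notin J_4$, the middle term of (6) has size at most $t\mu|B|\le3/t$. Since $|z_j|\le t-4/t$, the index is not selected.

Now let $j\in J_4\setminus(J_\delta\cup E)$. The indicator of $B$ differs from $\frac12(\mathbf 1_{J_\delta}+\mathbf 1_{J_{-\varepsilon}})$ by $1/2$ on $J_\delta\setminus J_{-\varepsilon}$, by at most one on $E$, and nowhere else. Consequently,
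$$t^2\Big|\sum_{i\in B}\sigma_i\langle a_i,a_j\rangle\Big|\le\tfrac{\bar g}2\big(\varepsilon+e^\delta-e^{-\varepsilon}\big)+o_P(1).$$
Since $|z_j|\le t-\delta/t$, (4) and (6) show that this index is not selected either. This proves (5) by induction. As $\delta$ is arbitrarily small, the theorem follows. ∎

### 3.2 Reduction to a Common Shift

Let $\mathcal A$ be given by (2), with $\mu\to0$. Rescale $e$ so that its projection onto $u^\perp$ has norm $\sqrt N$. Put
$$L=\log N,\qquad m=\frac\mu{1-\mu},\qquad T=\frac t{\sqrt{1-\mu}},$$
$$z=\langle u,e\rangle,\qquad y_j=\langle w_j,e\rangle,\qquad h_0=\sqrt m\,z .$$
The variables $z,y_1,\dots,y_K$ are independent, and $z$ converges in law to $N(0,1)$. The $y_j$ have density proportional to $(1-y^2/N)^{(N-4)/2}$. For $|y|\le C\sqrt L$, this density equals $(1+O(L^2/N))\varphi(y)$.

In this subsection assume $T\asymp\sqrt L$, and write $k_n=|\Omega^n|$. The following three statements hold with high probability.

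**(R1)** We have $|z|\le\sqrt L$, $\max_j|y_j|\le C\sqrt L$, and $\max_{i\ne j}|\langle w_i,w_j\rangle|\le\nu:=C\sqrt{L/N}$.

**(R2)** For every interval $I$, with $\Lambda_I=K\int_I\varphi$,
$$\#\{j:y_j\in I\}=\Lambda_I+O\big(\Lambda_IL^2/N+\sqrt{L\Lambda_I}+L\big).$$
The sum of these $y_j$ is $K\int_Iy\varphi(y)\,dy$, with an error bound $C\sqrt L$ times as large.

**(R3)** If $k_1\le\sqrt N$, then $\max_j\big|\sum_{i\in\Omega^1\setminus\{j\}}y_i\langle w_i,w_j\rangle\big|\le CL\sqrt{k_1/N}$.

Statement (R1) is a union bound. For (R2), apply Bernstein's inequality to the $O(K^2)$ intervals whose endpoints are quantiles of order $i/K$. The assertion about sums follows by integrating the counts.

For (R3), condition on $e$ and all $y_i$, which determine $\Omega^1$. Then
$$\langle w_i,w_j\rangle=y_iy_j/N+\langle v_i,v_j\rangle,$$
where the $v_i$ are independent, rotation invariant in $\{u,e\}^\perp$, and of norm at most one. The first terms contribute $O(k_1L^{3/2}/N)$. Given $v_j$, the second terms contribute a sub-Gaussian variable with variance proxy $O(k_1L/N)$. A union bound over $j$ gives (R3).

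We work on this event from now on. For an index set $B$, define
$$H(B)=\frac{h_0-m\sum_{i\in B}y_i}{1+m|B|},\qquad H_n=H(\Omega^n). \tag{7}$$

**Lemma 3.1.** *Let $|B|\le\sqrt N/L$, let $r$ be the residual for $B$, and let $j\notin B$. The test $|\langle a_j,r\rangle|>\tau\|r\|_2$ succeeds if $|y_j+H(B)|>T+\delta$ and fails if $|y_j+H(B)|<T-\delta$, where*
$$\delta=CL(|B|+1)/\sqrt N. \tag{8}$$
*If $B\supset\Omega^1\ne\emptyset$, one may instead take*
$$\delta=\frac{CL}{\sqrt N}\Big(\sqrt{k_1}+|B\setminus\Omega^1|+|B|\,|H(B)|\Big). \tag{9}$$

*Proof.* Write $r=e-\sum_{i\in B}\beta_i(\sqrt m\,u+w_i)$, and set
$$h=h_0-m\sum_{i\in B}\beta_i,\qquad d_j=\sum_{i\in B\setminus\{j\}}\beta_i\langle w_i,w_j\rangle .$$
The normal equations read $\beta_i=y_i+h-d_i$. Summing them gives $|h-H(B)|\le\|d\|_\infty$. Substitute them into the definition of $d_j$. Since $|B|\nu\le1/4$, we obtain
$$\|d\|_\infty\le2\max_j\Big|\sum_{i\in B\setminus\{j\}}y_i\langle w_i,w_j\rangle\Big|+2|B|\nu|H(B)|.$$
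By (R1), this is bounded by (8). By (R1) and (R3), it is bounded by (9) when $B\supset\Omega^1$.

For $j\notin B$, the test is $|y_j+h-d_j|>T\|r\|_2/\sqrt N$. Moreover,
$$\|r\|_2^2=N+z^2-\sum_{i\in B}\beta_i(y_i+h_0)=N+O((|B|+1)L).$$
So the right side of the test is $T+O(\sqrt{L/N})$, an error absorbed by either bound. ∎

In particular, up to these errors in the two cutoffs, $\Omega^{n+1}$ consists of the indices with
$$y_j>T-\max_{l\le n}H_l\qquad\text{or}\qquad y_j<-T-\min_{l\le n}H_l. \tag{10}$$

The next lemma describes the last step of an avalanche.

**Lemma 3.2.** *Suppose that $k_n\le N^{1/2-c}$, that $mk_n\to\infty$, and that all but $o(k_n)$ indices in $\Omega^n$ have $y_i\ge(1-o(1))T$. Then TGP saturates at the next iteration. The same holds with the signs reversed.*

*Proof.* By (7) and (R1), $H_n\le-(1-o(1))T$. Lemma 3.1 shows that $\Omega^{n+1}$ contains every $j$ with $y_j<-o(T)$. By (R2), there are $KN^{-o(1)}\ge N$ such indices. Almost surely any $N$ columns of (2) are linearly independent, so the residual is zero. ∎

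### 3.3 Sharp Transition

In Theorem 1.2 we have $T\asymp\sqrt L$, $\lambda=N^{\alpha+o(1)}$, and $T-t=O(\mu t)$. Both $2KQ(T)$ and $k_1$ equal $(1+O(N^{-c}))\lambda$. Define the deterministic quantities
$$D=1+m\lambda\to1,\qquad \kappa=mKT\varphi(T)/D\to g_0/2 .$$
Since $\alpha<1/2$, the error (8) is at most $N^{-c}$ for sets of size $N^{\alpha+o(1)}$.

*Proof of Theorem 1.2(a).* Let
$$H_n^\pm=\max(0,\pm H_0,\dots,\pm H_n),\qquad M_n=\max(H_n^+,H_n^-).$$
Initially $M_0\le N^{-c}$. As long as $M_n\le T^{-2}$, (10) and (R2) give $k_{n+1}=(1+o(1))\lambda$ and
$$\begin{aligned}H_{n+1}&=-\frac{mK\,[\varphi(T-H_n^+)-\varphi(T-H_n^-)]}{1+mk_{n+1}}+O(N^{-c})\\&=-\frac{g_0}2(H_n^+-H_n^-)+o(M_n)+O(N^{-c}).\end{aligned}$$
If $M_n$ ever reaches $T^{-4}$, its first such value is at most $5T^{-4}$. From then on, both errors are $o(M_n)$.

Let $\rho_n\in[1,\infty]$ be the ratio of the larger of $H_n^\pm$ to the smaller. The next step can increase only the smaller one. If it does not overtake the larger, then $M_{n+1}=M_n$ and $\rho_{n+1}\le\rho_n$. If it does, then
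$$\frac{M_{n+1}}{M_n}=\rho_{n+1}\le\frac{g_0}2\Big(1-\frac1{\rho_n}\Big)+o(1)\le\min(5,q\rho_n)$$
for a fixed $q\in(g_0/8,1)$. Here we used $1-1/\rho\le\rho/4$.

Since $\rho_n\ge1$, overtaking occurs a bounded number of times. Thus $M_n=O(T^{-4})$ for all $n$, the restriction $M_n\le T^{-2}$ is never violated, and $|\Omega|=(1+o(1))\lambda$. ∎

*Proof of Theorem 1.2(b).* We proceed in four steps.

**Step 1: The initial amplitude.** Center the shifts by setting
$$h_*=\frac{H_1+2\kappa h_0}{1+2\kappa},\qquad \xi_n=H_n-h_*,\qquad\theta_n=T|\xi_n| .$$
Then $\xi_1=-2\kappa\xi_0=\frac{2\kappa}{1+2\kappa}(H_1-h_0)$. By (7),
$$H_1-h_0=-\frac m{1+mk_1}\sum_{j=1}^K(y_j+h_0)\mathbf 1_{\{j\in\Omega^1\}} .$$
Given $z$ in a bounded set, the summands are independent. Their sum has mean $(1+o(1))\lambda T^2h_0$ and variance $(1+o(1))\lambda T^2$. Their third absolute moments add up to $O(\lambda T^3)$. Lyapunov's theorem gives
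$$(H_1-h_0)/\sqrt m\ \Longrightarrow\ N(0,g_0^2+g_0).$$
Hence the *seed* $S=|\xi_1|/\sqrt m$ has a limiting law with bounded density.

Fix $R>1$ and $\eta\in(0,1)$, and assume that $|z|\le R$ and $S\in[1/R,R]$. Constants may now depend on $R$. In particular, $|h_*|\le C|\xi_0|$ and $\theta_0=N^{-\alpha/2+o(1)}$.

**Step 2: One oscillation.** Let $n\ge1$. Assume that $\xi_0,\dots,\xi_n$ alternate in sign and that
$$\theta_l\ge2\theta_{l-1},\quad k_l-k_1\le\lambda T^3\theta_l\quad(1\le l\le n),\qquad\theta_n\le(2-\eta)\log T. \tag{11}$$
We show that $\xi_{n+1}$ has the sign opposite to $\xi_n$, that $k_{n+1}-k_1\le C\lambda T^2\theta_n$, and that
$$\theta_{n+1}=\kappa\big(e^{\theta_n}-e^{\theta_{n-1}}\big)\big(1+O(N^{-c}+\theta_nT^{-\eta})\big). \tag{12}$$

By symmetry, let $\xi_n>0$. Use (8) for $\Omega^0$ and (9) for $\Omega^1,\dots,\Omega^n$. All cutoff errors are at most
$$N^{o(1)}\big(\sqrt{\lambda/N}+\lambda\theta_n/\sqrt N\big)\le N^{\alpha-1/2+o(1)}\theta_n\le N^{-c}\xi_n .$$
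Up to such displacements of the endpoints, $\Omega^{n+1}\setminus\Omega^1$ consists of the indices with $y_j$ in
$$[T-h_*-\xi_n,\ T-h_*-\xi_0]\ \cup\ [-T-h_*-\xi_0,\ -T-h_*-\xi_{n-1}].$$
The mass of these intervals under $K\varphi(y)\,dy$ is of order
$$\Lambda:=\lambda(e^{\theta_n}-1)\ge N^{\alpha/2-o(1)} .$$
By (R2), $k_{n+1}-k_1\le C\Lambda\le C\lambda\theta_nT^{2-\eta}$.

The endpoint errors and the counting errors affect the sum of the $y_j$ by $O(N^{-c}T\Lambda)$. So does translating the intervals by $h_*$, because this multiplies the integrand $y\varphi(y)$ by $1+O(N^{-c})$. Also,
$$mK[\varphi(T-\xi_0)-\varphi(T+\xi_0)]=(1+O(N^{-c}))\,2\kappa D\xi_0=-(1+O(N^{-c}))D\xi_1 .$$
Since $|\xi_1|\le CmT\Lambda$, integration over the two intervals gives
$$m\sum_{j\in\Omega^{n+1}\setminus\Omega^1}y_j=\Phi+D\xi_1+O(N^{-c}mT\Lambda),$$
where
$$\Phi=mK\big[\varphi(T-|\xi_n|)-\varphi(T-|\xi_{n-1}|)\big].$$
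As $\theta_n\ge2\theta_{n-1}$, we have $\Phi\asymp mT\Lambda$. Now (7) yields
$$\begin{aligned}(1+mk_{n+1})\xi_{n+1}&=(1+mk_1)\xi_1-m(k_{n+1}-k_1)h_*-m\sum_{j\in\Omega^{n+1}\setminus\Omega^1}y_j\\&=-(1+O(N^{-c}))\Phi .\end{aligned}$$
Finally,
$$T\Phi=\kappa D\big(e^{\theta_n}-e^{\theta_{n-1}}\big)\big(1+O((\theta_n+\theta_n^2)/T^2)\big),$$
and $1+mk_{n+1}=D(1+O(N^{-c}+\theta_nT^{-\eta}))$. This proves (12).

For the rest of this proof put $\rho_l=\theta_l/\theta_{l-1}$. Then (12) becomes
$$\log\rho_{l+1}=\log F(\theta_l,\rho_l)+\varepsilon_l,\qquad F(\theta,\rho)=\kappa\int_{1/\rho}^1e^{\theta v}\,dv, \tag{13}$$
with $|\varepsilon_l|\le C(N^{-c}+\theta_lT^{-\eta})$.

Let $\rho_*=g_0/4>2$. For $\rho\ge\rho_*$,
$$F(\theta,\rho)\ge\kappa(1-1/\rho_*)\longrightarrow2\rho_*-2>\rho_* .$$
Since $\rho_1=2\kappa>\rho_*$, induction preserves the first two conditions in (11), with $\rho_l\ge\rho_*$. It continues up to the first index $n_*$ with $\theta_{n_*}>(2-\eta)\log T$. Geometric growth gives $n_*=O(L)$ and
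$$\sum_{l<n_*}|\varepsilon_l|\le\omega_N:=C\big(LN^{-c}+T^{-\eta}\log T\big)\to0 .$$

**Step 3: Skipping the intermediate scale.** We show that $\theta_{n_*}$ is unlikely to lie in
$$W=[(2-\eta)\log T,\ (2+\eta)\log T].$$
Call a finite positive sequence *admissible* if its successive ratios are at least $\rho_*$ and it satisfies (13) with $\sum|\varepsilon_l|\le\omega_N$. This is a deterministic notion.

The function $F$ increases in both variables. For $\rho\ge\rho_*$,
$$\frac{\partial\log F}{\partial\log\rho}=\frac{\rho^{-1}e^{\theta/\rho}}{\int_{1/\rho}^1e^{\theta v}\,dv}\le\frac1{\rho-1}\le q_*:=\frac1{\rho_*-1}<1 .$$
Take two admissible sequences $\theta,\theta'$, and put $p_l=(\log\rho_l-\log\rho'_l)_+$. Whenever $\theta'_l\ge\theta_l$, we have
$$p_{l+1}\le q_*p_l+|\varepsilon_l|+|\varepsilon'_l| .$$
The gap $\log(\theta'_l/\theta_l)$ falls by at most $p_{l+1}$ in the next step. By induction, for every $\Delta\ge0$ and every $n$ for which both sequences are defined,
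$$\log\frac{\theta'_1}{\theta_1}\ge\Delta+\frac{p_1+2\omega_N}{1-q_*}\quad\Longrightarrow\quad\log\frac{\theta'_n}{\theta_n}\ge\Delta. \tag{14}$$

Call $s\in[1/R,R]$ *$n$-bad* if some admissible sequence has $\theta_1=sT\sqrt m$, $\rho_1=2\kappa$ and $\theta_n\in W$. The logarithmic length of $W$ is less than $2\eta$. By (14) with $p_1=0$, all $n$-bad seeds lie in one interval of logarithmic length $3\eta$.

Only boundedly many values of $n$ have bad seeds. To see this, suppose that $s$ is $n$-bad and $s'$ is $(n+d)$-bad, and discard the first $d$ terms of the sequence for $s'$. The initial gap is then at least $d\log2-2\log R$, while $p_1\le\log(2\kappa/\rho_*)\le2$. Both sequences end in $W$, so (14) bounds $d$ in terms of $R$ and $g_0$ alone.

The bad seeds are therefore covered by $C(R,g_0)$ deterministic intervals of logarithmic length $3\eta$. By Step 1, $S$ is bad with probability at most $C'(R,g_0)\eta+o(1)$.

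**Step 4: Saturation.** If $S$ is not bad, then by (12),
$$(2+\eta)\log T<\theta_{n_*}\le CT^{2-\eta}.$$
All sets up to $\Omega^{n_*}$ have size at most $N^{\alpha+o(1)}$, so (10) holds with errors $O(N^{-c})$.

By (R2), $\Omega^{n_*+1}$ contains at least $c\lambda T^{2+\eta}$ indices whose $y_j$ have the sign of $\xi_{n_*}$. All of them have $|y_j|\ge(1-o(1))T$. It contains at most $C\lambda T^{2-\eta}$ indices of the other sign. Its total size is at most $C\lambda e^{\theta_{n_*}}=N^{\alpha+o(1)}$, and $mk_{n_*+1}\ge cT^\eta$.

Lemma 3.2 gives saturation at iteration $n_*+2$. Since $\theta_1\ge N^{-1}$ and the amplitudes at least double, this is at most $2L$ for large $N$. Letting $N\to\infty$, then $\eta\to0$, and then $R\to\infty$ completes the proof. ∎

*Proof of Corollary 1.3.* Since $Q(t)\sim\varphi(t)/t$, the stated threshold gives $g\to2\pi^{-1/2}e^{-s/2}$ and $\lambda\to\infty$. The first assertion is Theorem 1.1.

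For the second, use (2) with $\mu-\nu$ in place of $\mu$. This does not change the limit of the gain, and the coherence is at most $\mu$ with high probability. Theorem 1.2(b) and Fubini's theorem provide deterministic realizations for which the probability of saturation tends to one. ∎

### 3.4 All or Nothing

*Proof of Theorem 1.4.* If $T>C\sqrt L$ for a large constant $C$, the output is empty with high probability. We may therefore assume $T\le C\sqrt L$. Independence of the $y_j$ gives
$$\mathbb P(\Omega=\emptyset)\le e^{-KQ(T)/2}+o(1),$$
so $KQ(T)=O(1)$. Define $t_0$ by $KQ(t_0)=1$. Then $T\ge t_0-o(1)$, and hence
$$T\asymp\sqrt L,\qquad mT\asymp1,\qquad\sqrt m\,T\asymp L^{1/4}.$$

By symmetry, and by letting $R\to\infty$ at the end, we may assume $1/R\le z\le R$. The expected number of negative scores selected in the first iteration is $O(KQ(T)e^{-Th_0})=o(1)$. Given $z$, the number of positive ones is binomial with mean $(1+o(1))\Lambda(z)$, where
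$$\Lambda(z)=KQ(T-\sqrt m\,z)\le e^{CL^{1/4}} .$$
Moreover, $(\log\Lambda)'\ge cL^{1/4}$. Put $\omega=\log L$. The set of $z$ with $m\Lambda(z)\in[\omega^{-2},\omega^2]$ has length $o(1)$. By Markov's and Chebyshev's inequalities, with high probability $k_1\le N^{o(1)}$ and $mk_1\notin[\omega^{-1},\omega]$.

If $k_1=0$, the output is empty. If $mk_1>\omega$, Lemma 3.2 gives saturation at the second iteration.

It remains to consider $k_1\ge1$ with $mk_1<\omega^{-1}$. With high probability $\max_jy_j\le t_0+o(1)$, so in this case $T=t_0+o(1)$. Formula (7) gives $c\le-H_1\le o(T)$. By Lemma 3.1 and (R2), the second iteration selects between $e^{c\sqrt L}$ and $N^{o(1)}$ new columns, all with $y_j\le-(1-o(1))T$. Their number is much larger than both $k_1$ and $1/m$. Lemma 3.2 gives saturation at the third iteration. ∎

### 3.5 The Two Comparisons

*Proof of Proposition 2.1.* Take $e\sim N(0,I_N)$, and let
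$$V=\{v:\|\mathcal A^Tv\|_\infty\le t-1/t\}.$$
Šidák's inequality [Šid67] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
$$\mathbb P(e\in V)\ge(1-2Q(t-1/t))^K\ge e^{-C\lambda}.$$
Talagrand's transportation inequality [Tal96], applied to Gaussian measure conditioned on $V$, gives
$$\mathbb E\operatorname{dist}(e,V)^2\le2\log\frac1{\mathbb P(e\in V)}\le C\lambda .$$

Put $d=\operatorname{dist}(e,V)$, $f=\mathcal A\hat x$, and $\Delta=\|e\|_2-\|e-f\|_2$. Optimality of $\hat x$ and the triangle inequality give
$$\tau\|\hat x\|_1\le\Delta\le\min(\|e\|_2,\|f\|_2).$$
With high probability $\|e\|_2\ge(1-\frac1{2t^2})\sqrt N$. On this event,
$$\langle e,f\rangle\le(t-1/t)\|\hat x\|_1+d\|f\|_2\le\Big(1-\frac1{2t^2}\Big)\|e\|_2\Delta+d\|f\|_2 .$$
Therefore
$$\|f\|_2^2=2\langle e,f\rangle-2\|e\|_2\Delta+\Delta^2\le(1-t^{-2})\Delta^2+2d\|f\|_2 .$$
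Since $\Delta\le\|f\|_2$, we conclude that $\|f\|_2\le2t^2d$. ∎

*Proof of Proposition 2.2.* Suppose that all shifts so far are at most $g_0/T$ in absolute value. By induction, (R2) and (8) show that the selected set $B$ has size $O(\lambda)$ and that the cutoff errors are at most $N^{-c}$. By (7),
$$H(B\cup\{j\})-H(B)=-\frac{m\,(y_j+H(B))}{1+m(|B|+1)} .$$
Each step thus has size $O(mT)$. When $H(B)\ge0$, an upward step requires $y_j\le-T+N^{-c}$, and its size is at most $m|y_j|$. Each column is used only once. The next shift is therefore at most
$$|h_0|+O(mT)+m\sum_{y_j\le-T+N^{-c}}|y_j|=\frac{g_0/2+o(1)}T .$$
The symmetric lower bound also holds, so the supposition remains true throughout. Every selected index has $|y_j|\ge T-(g_0/2+o(1))/T$, and (R2) gives the stated count. ∎

### 3.6 Discussion

The No Phantom Signal theorem needs no assumption on the matrix. Our results show that a version allowing a few phantoms does need one. Under a coherence assumption alone, the allowance is of order $1/(\mu\log K)$, which never exceeds order $\sqrt N/\log K$. Square-Root LASSO leaves almost all the noise unfitted, on every matrix, as long as $\lambda=o(N/\log^2K)$.

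We have not determined the exact worst-case gain. It lies between $2$ and $8$, and we do not know whether the equicorrelated matrix is extremal. That matrix also has one very large singular value. Tight frames, such as the partial Fourier matrices tested in [LN21], may tolerate many more phantoms, and we leave their threshold open.
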